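# Optimal Reordering of Shuffled Large Language Model Texts from Their Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffling the blocks of a watermarked text breaks the contexts from which the watermark is computed, and existing localization theory treats the affected tokens as carrying no signal. We ask whether a verifier who holds the key, but not the language model, can put the blocks back in order. We answer this question for the unmodified Gumbel-max watermark with a polynomially growing vocabulary. For $N$ blocks of fixed length and a growing context window, recovery passes from almost nothing to almost everything when the entropy of a block crosses $\log N$. When blocks and contexts have logarithmic length, the smallest achievable number of wrong adjacencies is $N^{\kappa^\star+o(1)}$ for an explicit exponent $\kappa^\star$. The resulting boundary for exact recovery involves Rényi divergences of all the orders $1/2,2/3,3/4,\dots$. Unlike in the hidden Hamiltonian cycle problem, every rearrangement of bounded size can be rejected while polynomially many errors remain unavoidable.

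## 1 Introduction

Large language models (LLMs) produce text that is hard to tell from human writing, and watermarking is a leading way to establish its origin [1, 11]. A typical scheme hashes a secret key together with the previous $m$ tokens and uses the result to select the next token. A verifier repeats the hash and checks whether the token depends on it.

Editing weakens this evidence. Li et al. [12] determine when an edited text remains detectable. Blanchet et al. [4] ask where the surviving evidence lies. They introduce a regime in which the vocabulary grows polynomially, and derive boundaries for detection, discovery and classification. In both works, a position whose context has changed is a null position.

One edit in the experiments of [4] differs from the others. In *block permutation*, the text is cut into blocks of $b$ tokens, which are then reordered. If $b\le m$, no token shares a block with its whole context, so a complete shuffle leaves essentially no surviving position. Yet no token has been lost, and the evidence returns as soon as the right blocks are placed side by side. This suggests a new question: *when does the watermark determine the original order of a shuffled text, and how many mistakes are unavoidable when it does not?*

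### 1.1 Our Contributions

**A statistical formulation of reordering.** The verifier receives $N$ blocks in random order and may evaluate the hash at any context. In our model the tokens alone say nothing about the order, so whatever is recovered is due to the watermark.

**Phase transitions.** We obtain three sharp results.

- **Almost exact reordering.** Let $b$ be fixed and $m\to\infty$. If the entropy of a block exceeds $\log N$ to first order, almost all adjacencies can be recovered. If it is smaller, almost none can.

- **Exact reordering.** Let $b$ and $m$ be of order $\log N$ with $b<m$. Up to boundary cases, the whole order can be recovered if and only if, to first order,
$$\{m+(r-1)b\}\,D_{r/(r+1)}>r\log N\qquad\text{for every integer } r\ge1,$$
where $D_s$ is the limiting Rényi divergence of order $s$ carried by one token. Each $r$ is the binding constraint for some range of parameters.

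- **The optimal number of errors.** On the other side of this boundary, we find the exact exponent of the number of wrong adjacencies.

**An optimal method.** A truncated likelihood rule attains the last two limits, and the lower bounds hold for all procedures. The rule searches over orderings, so our results are information-theoretic.

### 1.2 Related Work

**Watermarks under editing.** Xie et al. [17] and Deng et al. [6] design watermarks that locate edits. Lin, Shahabi and Song [14] construct one from which the source text can be recovered after substitutions, and Diaa et al. [7] design detection that tolerates reordering. We leave the watermark unchanged and estimate the order itself. The threshold in Theorem 4.1 resembles that of Li et al. [13], who show that a decoder knowing the model needs $\log N$ nats of entropy to identify one of $N$ keys. Torn-paper coding [16] studies unordered fragments of a codeword that the sender is free to design.

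**Hidden permutations.** The closest result is that of Bagaria et al. [3]: a Hamiltonian cycle hidden among independent edge weights can be recovered exactly when the Rényi divergence of order $1/2$ exceeds $\log N$. Our constraint $r=1$ is the analogue of theirs. Ding et al. [8] treat hidden nearest-neighbor graphs, where exact recovery is again decided by local moves at order $1/2$. Dai, Cullina and Kiyavash [5] study polynomial error counts for Gaussian matchings. In these models each observation concerns a pair of vertices. Here an observation can involve many blocks, which produces the constraints $r\ge2$. To our knowledge these are new. Discontinuous transitions for planted hypergraph matchings have been predicted by the cavity method [2], and all-or-nothing transitions for planted subgraphs are studied in [15]. Our proofs borrow Gallager's choice of Chernoff exponents [10] and the spread theorem of Frankston, Kahn, Narayanan and Park [9].

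### 1.3 Organization of the Paper

Section 2 recalls the watermark. Section 3 sets up the problem and the method, Section 4 states the results, and Section 5 lists open questions. The proofs are in the Supplementary Material.

## 2 Preliminaries

**Watermark embedding.** Let $\mathcal W$ be a vocabulary of size $V$. We idealize the keyed hash as a family of independent vectors $\zeta(c)=(U_{c,v})_{v\in\mathcal W}$, one for each $c\in\mathcal W^m$, with i.i.d. $U(0,1)$ coordinates. Given a next-token prediction (NTP) distribution $P$, the Gumbel-max decoder [1] is
$$\mathcal S(P,\zeta(c))=\arg\max_{v}\frac{\log U_{c,v}}{P_v}.$$
The text $x_{1:n}$ is generated by $x_t=\mathcal S(P_t,\zeta(x_{t-m:t-1}))$. The first $m$ tokens are drawn directly from $P_t$. So is any token whose context has appeared before, as in the repeated-context masking used in [4].

**Windows.** A *window* of a text is a substring $(c,v)$ of length $m+1$, with *context* $c$ and final token $v$. The windows of $x$, and their contexts, are called *true*.

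## 3 Method

### 3.1 Problem Formulation

Let $n=Nb$. The text is cut into $N$ blocks of length $b$. The verifier receives them in uniformly random order, together with the key. For an ordering $\sigma$ of the blocks, $x^\sigma$ denotes their concatenation. A *link* of $\sigma$ is an ordered pair of consecutive blocks. It is *true* if it is also a link of the original order, and *false* otherwise.

The verifier does not know the NTP distributions, and describes them by a law $\Pi$ that is invariant under relabeling of tokens. The evidence in a window is
$$L(c,v)=V\cdot\mathbb P_{P\sim\Pi}\big(\mathcal S(P,\zeta(c))=v\mid\zeta(c)\big).$$
The vector $(L(c,v))_v$ is exchangeable and sums to $V$. We write $L$ for a copy of one coordinate, so that $\mathbb EL=1$.

### 3.2 Our Method: SORT

> **Algorithm 1. SORT: Scoring Orderings by Ratios with Truncation**
>
> 1. Give each window $(c,v)$ the score $\log\min\{L(c,v),\log N\}$.
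> 2. Give each ordering $\sigma$ the sum of the scores of the windows of $x^\sigma$.
> 3. Return an ordering $\widehat\sigma$ of largest score.

Different blocks may begin or end with the same few tokens, so a false link can reproduce a few true windows. Truncation makes these coincidences negligible.

## 4 Theoretical Guarantees

### 4.1 General Assumptions

**Assumption 4.1 (Generation).** As $N\to\infty$, $V=N^{\alpha+o(1)}$ for some $\alpha>0$. The NTP distributions are i.i.d. from $\Pi=\Pi_N$ and independent of the key.

Let $\Lambda(y)$ be the product of $L(c,v)$ over those windows of $y$ whose context has not occurred earlier in $y$. Under Assumption 4.1, $\mathbb P(x=y\mid\text{key})=V^{-n}\Lambda(y)$ and $\mathbb E\Lambda(y)=1$. Hence $x$ is uniform on $\mathcal W^n$, and the posterior probability of an ordering is
$$\Lambda(x^\sigma)/Z,\qquad Z=\sum_\sigma\Lambda(x^\sigma).\tag{1}$$

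**Assumption 4.2 (Logarithmic regime).** For constants $\beta,\mu>0$, we have $b=\lceil\beta\log N\rceil$ and $m=\lceil\mu\log N\rceil$. Moreover, $L$ converges in distribution to a variable $L_\infty$ that is neither almost surely $0$ nor almost surely $1$.

We allow $\mathbb EL_\infty<1$. This happens when rare tokens carry unbounded evidence.

### 4.2 Performance Measures

**Definition 4.1 (Reordering error).** Let $\mathrm{Err}(\sigma)$ be the number of false links of $\sigma$. A procedure achieves *almost exact reordering* if $\mathrm{Err}/N\to0$ in probability, and *exact reordering* if $\mathbb P(\mathrm{Err}=0)\to1$.

### 4.3 Statistical Limits and Phase Transitions

**Blocks of fixed length.** Let $H_N$ be the mean Shannon entropy of $P\sim\Pi_N$.

**Theorem 4.1 (All-or-nothing transition).** *Suppose Assumption 4.1 holds and $H_N/\log N\to\iota$. Let $b>1/\alpha$ be fixed, and let $m\to\infty$ with $m=o(N)$.*

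- *If $b\iota>1$, a maximizer of $\Lambda(x^\sigma)$ achieves almost exact reordering.*
- *If $b\iota<1$, every procedure has $\mathrm{Err}/N\to1$ in probability.*

The condition $b>1/\alpha$ ensures that most blocks are distinct.

**Blocks of logarithmic length.** For $0<\rho\le1$, define
$$E(\rho)=-(1+\rho)\log\mathbb E L_\infty^{1/(1+\rho)},\qquad D=\sup_{0<\rho\le1}E(\rho)/\rho .$$
The function $E$ is positive, continuous and nondecreasing. The ratio $E(\rho)/\rho$ is the divergence $D_{1/(1+\rho)}$ of the introduction.

Let $\mathcal R=\{1,2,\dots\}$ if $\beta<\mu$, and $\mathcal R=\{1\}$ otherwise. Set
$$\ell_r=\mu+(r-1)\beta,\qquad \kappa_r=\inf_{0<\rho<1/r}\frac{1-\ell_rE(\rho)}{1-r\rho},\qquad\kappa^\star=\sup_{r\in\mathcal R}\kappa_r .$$
If $\ell_rE(1/r)>1$, then $\kappa_r=-\infty$. If $\ell_rE(1/r)<1$, then $\kappa_r\in(0,1]$.

**Theorem 4.2 (Optimal error exponent).** *Suppose Assumptions 4.1 and 4.2 hold, $\beta D\ne1$, and $\ell_rE(1/r)\ne1$ for all $r\in\mathcal R$.*

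*(i) For every $\kappa>\kappa^\star$, SORT satisfies $\mathbb P(\mathrm{Err}(\widehat\sigma)\le N^\kappa)\to1$.*

*(ii) For every $\kappa<\kappa^\star$, every procedure satisfies $\mathbb P(\mathrm{Err}\le N^\kappa)\to0$.*

*In particular, exact reordering is possible if and only if $\ell_rE(1/r)>1$ for all $r\in\mathcal R$.*

The answer is explicit for the simplest NTP distributions in the family of [4].

**Corollary 4.1 (One dominant token).** *Suppose each NTP distribution gives a fixed mass $1-\Delta\in(0,1)$ to a uniformly chosen token and spreads the rest evenly. Put $c_\Delta=-\log(1-\Delta)$. In the logarithmic regime, away from boundary cases, exact reordering is possible if and only if*
$$c_\Delta\Big(\mu+r\beta+\frac{\mu-\beta}{r}\Big)>1\qquad\text{for all }r\in\mathcal R.\tag{2}$$
*Otherwise $\kappa^\star=1-c_\Delta\ell_{r_0}$, where $r_0$ is the smallest $r$ violating (2).*

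Constraint $r$ is the binding one when $r^2-r+1\le\mu/\beta\le r^2+r+1$. The boundary therefore has corners at $m/b=3,7,13,21,\dots$.

Informally, about $M=N^{1-c_\Delta\ell_r}$ runs of $r$ consecutive links are straddled only by windows ending in dominant tokens. Their pieces can be recombined in about $M^r$ ways per run, and each recombination is compatible with the key with probability $N^{-c_\Delta\ell_r}$. Condition (2) says that $M^rN^{-c_\Delta\ell_r}\to0$.

*Remark 4.1 (Local checks do not suffice).* Take $c_\Delta\mu=0.55$ and $c_\Delta\beta=0.1$. Constraint $r=1$ holds, and by Step 4 of Section A.2 the truth outscores every ordering with a bounded, positive number of false links. Constraint $r=2$ fails, so every procedure makes at least $N^{0.35-o(1)}$ errors.

*Remark 4.2 (Other watermarks).* The proof of Theorem 4.2 uses the decoder only through the exchangeability of $(L(c,v))_v$. It applies to any context-hashed watermark that treats token labels symmetrically.

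## 5 Discussion

A watermark built for detection also records the order of the text, even when shuffling leaves no position with its context. We have determined how much of that order can be recovered.

Several questions remain. First, we do not know whether $\kappa^\star$ can be attained in polynomial time. Linear programming suffices for exact recovery in [3], but the constraints $r\ge2$ involve hypergraph matchings. Second, SORT uses $\Pi$, and an adaptive version would be useful. Third, a verifier with a language model could combine the watermark with linguistic evidence, which our model excludes. Our results are asymptotic, and we have not tested them on generated text.

# Supplementary Material

## A Proofs of the Theoretical Guarantees

Lemmas are stated where they are first used and proved in Section A.5.

**Common notation.** We write "whp" for "with probability tending to one". Constants $C$ may change from line to line, and depend neither on $N$ nor on the small parameter $\eta$.

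Let $K=\lceil3/\alpha\rceil$. Call $x$ *generic* if no string of $K$ tokens occurs twice in it. This fails with probability at most $n^2V^{-K}\to0$, and we condition on a generic $x$ throughout.

Given $x$, the key has density $\Lambda(x)$. So the vectors $\zeta(c)$ remain independent, and they keep their original law unless $c$ is true. The values of $L$ at the true windows are i.i.d. copies of the size-biased variable $L^+$, defined by $\mathbb Ef(L^+)=\mathbb E[Lf(L)]$. In particular,
$$L^+\le V,\qquad \mathbb P(L^+\le y)\le y.\tag{3}$$

### A.1 Proof of Theorem 4.1: All-or-nothing transition

**Lemma A.1.** *The quantity $I=\mathbb E\log L^+$ satisfies $H_N-\log(2+2\log V)\le I\le H_N$.*

**Sums over true windows.** By (3), $\log L^+$ has variance $O(\log^2N)$. Split the true windows into consecutive groups of $\lceil\sqrt m\rceil$. The absolute deviations of the group sums of $\log L$ from their means add up to $o(N\log N)$ whp. On this event,
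$$\log\Lambda(x)=(b\iota+o(1))N\log N.\tag{4}$$
On the same event, uniformly over unions $U$ of $O(n/m)$ intervals of true windows,
$$\sum_{U}\log L\le|U|\,I+o(N\log N),\tag{5}$$
because the partially covered groups contribute at most $O(n/\sqrt m)\log V$.

**The weight of one ordering.** Fix $\sigma$ with $h$ true links. Call a window of $x^\sigma$ *old* if its context is true.

Two old windows at distance at most $m-K$ have contexts sharing $K$ tokens. They are therefore aligned with $x$ by the same shift, and every window between them is old. Hence the old windows form $O(n/m)$ runs, and each window of a run, except possibly the last, equals a true window.

Take the expectation of $\Lambda(x^\sigma)$ over the vectors at non-true contexts. One factor remains for each true context occurring in $x^\sigma$. Apart from $O(n/m)$ factors bounded by $V$, these are the values of $L$ on a set $U$ as in (5), and $|U|$ is at most the number of old windows.

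Call a block *unique* if it occurs only once as a substring of $x$. Since $nV^{-b}\to0$, whp all but $o(N)$ blocks are unique. Assign each window to the last link whose two blocks lie wholly in its context. A link receives at most $b$ windows. If it receives an old window and both of its blocks are unique, it is true. Thus $|U|\le bh+o(N)$.

**Conclusion.** At most $2^NN^{N-h}$ orderings have $h$ true links. Let $Z_h$ be their contribution to $Z$. By Markov's inequality, whp for all $h$,
$$\log Z_h\le\{N-h+b\iota h+o(N)\}\log N.\tag{6}$$
If $b\iota>1$, then (4) and (6) force every maximizer of $\Lambda$ to have $h=N-o(N)$.

Now let $b\iota<1$. The variable $Z/N!$ is the likelihood ratio of the data against the law under which the blocks and key are independent. Hence $\mathbb P(Z/N!<1/N)\le1/N$. By (6), a draw from the posterior has $o(N)$ true links in expectation.

If $\pi_e$ is the posterior probability of link $e$, this says that $\mathbb E\sum_e\pi_e^2=o(N)$. By Cauchy–Schwarz, the expected number of true links of any estimate $\widetilde\sigma$ is
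$$\mathbb E\sum_{e\in\widetilde\sigma}\pi_e\le\Big(N\,\mathbb E\sum_e\pi_e^2\Big)^{1/2}=o(N).\qquad\blacksquare$$

### A.2 Proof of Theorem 4.2(i): Achievability

**Lemma A.2.** *In the logarithmic regime, the following holds for large $N$. A string of length $m$ or $m+1$ occurring in some $x^\sigma$ determines the positions of the block boundaries in it, and every block that it meets in at least $K$ tokens. Consequently:*

*(a) the contexts of each $x^\sigma$ are distinct;*

*(b) a context with at least $K$ tokens on each side of a false link is not true.*

We may assume $\kappa^\star<\kappa\le1$. Put $\kappa_+=\max(\kappa,0)$.

**Step 1: Choice of exponents.** There are a finite set $\mathcal P\subset(0,1]$ and a constant $\delta>0$ such that
$$\min_{\rho\in\mathcal P}\{1-\theta+\rho r\theta-\ell_rE(\rho)\}\le-\delta r\qquad(r\in\mathcal R,\ \kappa_+\le\theta\le1).\tag{7}$$
Indeed, for each $r$ the inequality $\kappa_r<\kappa_+$ supplies a $\rho<1/r$ making the expression negative at $\theta=\kappa_+$, and the expression decreases in $\theta$.

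It remains to treat large $r$ when $\beta<\mu$. If $\beta D<1$, then $\kappa_r=1$ for large $r$, contrary to $\kappa^\star<1$. So $\beta D>1$, and some $\rho$ has $\beta E(\rho)>\rho$. For this $\rho$ the expression is at most $1-r\{\beta E(\rho)-\rho\}$, which proves (7).

For $\rho\in\mathcal P$, put
$$s=\frac1{1+\rho},\qquad\gamma=1-s,\qquad\psi=\frac{E(\rho)}{1+\rho},$$
so that $\gamma\le1/2\le s$. Since $\mathbb EL=1$, the variables $L^s$ are uniformly integrable. Therefore
$$\mathbb E(L\wedge\log N)^s\le e^{-\psi+o(1)},\qquad\mathbb E(L^+\wedge\log N)^{-\gamma}\le\mathbb EL^s+(\log N)^{-\gamma}=e^{-\psi+o(1)}.\tag{8}$$

**Step 2: Clusters.** An ordering with $k\ge1$ false links is obtained by cutting $k$ true links and permuting the $k+1$ pieces. Write $k=N^\theta$.

Call a piece *short* if it has fewer than $m$ tokens. Group the cut links into *true clusters* by joining two links whenever a single short piece separates them. Group the false links into *false clusters* in the same way. The numbers $j$ and $j'$ of true and false clusters differ by at most two.

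No window straddles links of two different clusters. A cluster of $r$ links is straddled by $w\le rm$ windows, and $w\ge\ell_r\log N$. The only exceptions are the first and last clusters in each text, for which the lower bound may fail by at most $2m$.

For a true cluster, let $S$ be the total score of its windows. For a false cluster, let $S'$ be the total score of those of its windows whose context is not true. By Lemma A.2(b), this omits at most $2K$ windows per false link. Hence the score of the ordering exceeds that of the truth by at most
$$\sum S'-\sum S+2Kk\log\log N.\tag{9}$$

For true and false clusters respectively, define
$$t=\max_{\rho\in\mathcal P}\frac{w\psi-\gamma S}{\log N}-(1-\theta),\qquad u=\max_{\rho\in\mathcal P}\frac{w\psi+sS'}{\log N}-r\theta .$$
By Lemma A.2(a), these variables are independent over the clusters of one ordering. By (8), uniformly in $r$,
$$\mathbb EN^t\le (k/N)\,N^{o(1)r},\qquad\mathbb EN^u\le k^{-r}N^{o(1)r}.$$

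Fix $\eta>0$. We claim that whp every ordering satisfies
$$\sum t_+\le\eta k,\qquad\sum t+\sum u_+\le\eta k,\tag{10}$$
where the subscript $+$ denotes the positive part.

To see this, fix $k$. A short piece has $O(1)$ possible lengths. So the number of families of $j_0$ true clusters with at most $k$ links in total is at most
$$\binom N{j_0}C^k\le(N/k)^{j_0}(eC)^k.$$
Given all $k$ cuts, the number of families of false clusters with $h$ links in total is at most $2^{k+1}(k+1)^h\le C^kk^h$. We count only families that occur together in some ordering.

It follows that the sum of $N^{\sum t}$ over families of true clusters has expectation at most $N^{o(1)k}$. The same holds for the sum of $N^{\sum t+\sum u}$ over pairs consisting of a full cut set and a family of its false clusters. By Markov's inequality, the probability that some term exceeds $N^{\eta k}$ is at most $N^{-\eta k/2}$. Summing over $k$, and choosing the families that consist of the positive terms, gives (10).

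**Step 3: Orderings with many false links.** Suppose $\theta\ge\kappa_+$, and define
$$A(r)=\min_{\rho\in\mathcal P}\frac{1-\theta-\ell_r\psi}{\gamma},\qquad B(r)=\min_{\rho\in\mathcal P}\frac{r\theta-\ell_r\psi}{s}.$$
Since $\gamma\le1/2\le s$, we have $t/\gamma\le2t+Ct_+$ and $u/s\le2u_+$. Thus
$$-\frac S{\log N}\le A(r)+2t+Ct_+,\qquad\frac{S'}{\log N}\le B(r)+2u_+,$$
with an extra $O(1)$ for the first and last clusters. By (10), the quantity (9) divided by $\log N$ is at most
$$\sum_{\text{true}}A(r)+\sum_{\text{false}}B(r)+C\eta k+C.\tag{11}$$

Using the same $\rho$ in both minima, (7) gives $A(r)+B(r)\le-\delta r$ for $r\in\mathcal R$. However, the true and false clusters need not have the same sizes. We compare them by concavity.

Let $\bar r=\lfloor k/j\rfloor$. Let $a_0+a_1r$ and $b_0+b_1r$ be the lines agreeing with $A$ and $B$ at $\bar r$ and $\bar r+1$. Since $A$ and $B$ are concave, these lines majorize them at every integer. Also $|b_0|\le C$, because $b_0$ lies between the smallest and largest intercepts of the affine functions defining $B$. The two sums in (11) therefore total at most
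$$ja_0+ka_1+j'b_0+kb_1\le j\Big\{a_0+b_0+(a_1+b_1)\frac kj\Big\}+C\le-\delta k+C.$$
When $\mathcal R=\{1\}$ there are no short pieces, so $k/j=1$ and only $r=1$ is used.

For small $\eta$, it follows that (11) is negative once $k$ exceeds a constant $k_0$. This proves (i) if $\kappa^\star>0$.

**Step 4: Orderings with few false links.** If $\kappa^\star=-\infty$, we may take $\kappa<0$, and it remains to exclude $1\le k\le k_0$. Here $\mu E(1)>1$.

There are $O(N^i)$ such orderings with exactly $i+1$ pieces that are not short. Each replaces $w$ true windows by $w$ others, where
$$w=\sum_{\text{pieces}}\min(\text{length},m)-m\ \ge\ \max\{im,\min(b,m)\}.$$
By Chernoff's bound and (8) with $\rho=1$, such an ordering scores at least as high as the truth with probability at most $e^{-wE(1)}N^{o(1)}$. The union bound tends to zero. $\blacksquare$

### A.3 Proof of Theorem 4.2(ii): Impossibility

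We find many places where the true evidence is weak, and show that the pieces there can be reassembled in a very large number of almost equally likely ways.

For $\rho\in(0,1]$ and $s=1/(1+\rho)$, put
$$\lambda=\mathbb EL_\infty^s,\qquad z=\lambda^{-1}\mathbb E[L_\infty^s\log L_\infty],\qquad d_0=sz-\log\lambda,\qquad d_1=d_0-z.$$
These quantities are continuous in $\rho$, and $d_1+\rho d_0=E(\rho)$.

**Lemma A.3.** *We have $d_0,d_1\ge0$. For fixed $\rho$ and $C$, there is a sequence $\epsilon_N\to0$ such that, uniformly in $w\le C\log N$, independent copies of $L$ and $L^+$ satisfy*
$$\mathbb P\Big(\sum_{i\le w}\log L_i\ge wz-\epsilon_N\log N\Big)\ge e^{-wd_0}N^{-o(1)},$$
$$\mathbb P\Big(\sum_{i\le w}\log L_i^+\le wz+\epsilon_N\log N\Big)\ge e^{-wd_1}N^{-o(1)}.$$

We also use the following published result.

**Spread theorem [9, Theorem 1.6].** *There is an absolute constant $C_0$ with the following property. Let $F$ be uniform on a finite multiset of subsets of a finite set $X$, each of size at most $\ell$. Suppose $\mathbb P(Y\subseteq F)\le R^{-|Y|}$ for all $Y\subseteq X$. Then a uniformly random subset of $X$ of size $C_0R^{-1}|X|\log\ell$ contains a member of the multiset, with probability tending to one as $\ell\to\infty$.*

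It suffices to fix $r\in\mathcal R$ and treat $0<\kappa<\kappa_r$. In particular, $\ell_rE(1/r)<1$.

**Step 1: Choice of exponents.** Let $f(\rho)=r(1-\ell_rd_1)-\ell_rd_0$. Then $f\le r$ and $f(1/r)>0$. For $\rho<1/r$,
$$\kappa_r\le\frac{1-\ell_rE(\rho)}{1-r\rho}=1-\ell_rd_1+\frac{\rho f(\rho)}{1-r\rho}.$$
Decrease $\rho$ from $1/r$ toward the first zero of $f$, or toward $0$ if there is none. Along the way $f>0$, and $\rho f(\rho)\to0$. We can therefore fix $\rho$ and $\theta$ with
$$\max\{\kappa,\ \ell_rd_0/r\}<\theta<1-\ell_rd_1.\tag{12}$$

**Step 2: Weak sites.** Choose constants $\tau,\phi>0$ with $\mathbb P(\tau\le L\le1/\tau)\ge2\phi$ for large $N$. Let
$$G(c)=\{v:\tau\le L(c,v)\le1/\tau\},$$
and call $c$ *rich* if $|G(c)|\ge\phi V$. By exchangeability, the event that $c$ is rich and $v\in G(c)$ has probability at least $\phi$ for a non-true context. For a true window $(c,v)$, it therefore has probability at least $\tau\phi$.

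A *site* is a run of $r$ consecutive true links. Fix $\Theta(N)$ sites, at least $2m$ tokens from one another and from the ends of the text. Each is straddled by $w_r=m+(r-1)b$ windows. Such a window is *marginal* if it has at most $K$ tokens on one side of a link of the site that it straddles. Otherwise it is *regular*. A site has at most $2Kr$ marginal windows.

Call a site *weak* if both of the following hold:

- its regular windows satisfy the second event in Lemma A.3;
- each of its marginal windows $(c,v)$ has $c$ rich and $v\in G(c)$.

Sites are weak independently, with probability at least $N^{-\ell_rd_1-o(1)}$. By (12), whp there are at least $M=3\lceil N^\theta\rceil$ weak sites. Cut all links of the first $M$ of them.

The law of the set of weak sites does not depend on the generic text $x$. Put $\nu=\min(\alpha,\theta)/2$. A binomial tail bound and a union bound over tokens show that whp
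$$\text{no token begins or ends more than } MN^{-\nu}\text{ pieces.}\tag{13}$$
From now on, condition also on the set of weak sites, and assume (13).

**Step 3: A family of orderings.** In true order, the pieces are
$$A_0,\ B_{1,1},\dots,B_{1,r},\ \dots,\ B_{M,1},\dots,B_{M,r}.$$
The pieces $A_0$ and $B_{i,r}$ have length at least $2m$, and the others are single blocks.

Let $e_a\in\{0,1\}$ be the parity of $r-a$. Let $\Sigma$ consist of the orderings that replace each $B_{i,a}$ by $B_{\pi_a(i),a}$, where the $\pi_a$ are permutations of $\{1,\dots,M\}$ satisfying
$$\pi_a(i)\equiv e_a-i\pmod 3,\qquad\pi_r(M)=M.$$
All $rM$ links between pieces are then false. Indeed, $\pi_a(i)\not\equiv\pi_{a-1}(i)$ for $a\ge2$, and $\pi_1(i)\not\equiv2-i\equiv\pi_r(i-1)+1$, with the convention $\pi_r(0)=0$. These links form $M$ runs of length $r$, which we call *slots*. Marginal and regular windows of a slot are defined as for a site.

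For $\sigma$ uniform on $\Sigma$ and any $h$ prescribed links between pieces,
$$\mathbb P(\sigma\text{ contains all of them})\le(C/M)^h.\tag{14}$$
To prove this, note that the movable pieces fall into $3r$ classes of sizes $n_g\ge M/3-1$, and that $|\Sigma|=\prod_gn_g!$. We may assume that the prescribed links form disjoint paths. Root each path at a fixed piece if it contains one, and at its first piece otherwise. Let $h_g$ count the non-root pieces of these paths in class $g$.

An ordering containing the links is determined by the relative order of the remaining pieces within each class. The probability is thus at most
$$\prod_g\frac{(n_g-h_g)!}{n_g!}\le\prod_g(e/n_g)^{h_g}.$$
Finally, $\sum_gh_g=h$ unless all $rM$ links are prescribed. In that case the sum is $h-1$, and the lost factor is absorbed in $C^h$.

**Step 4: Independent tests.** We first record two facts about orderings in $\Sigma$.

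First, by Lemma A.2, the context of a regular window is not true, and it determines the pieces it meets and hence the window. No different window of any ordering in $\Sigma$ has the same context.

Second, if a marginal window has a true context $c$, then $c$ is rich. Indeed, by Lemma A.2(b), all but $2K$ tokens of $c$ lie in one piece. This piece has length at least $2m$, since $b<m-2K$ when $r\ge2$. The window protrudes from one end of it by at most $K$ tokens. The true window with context $c$ protrudes in the same way, so it is a marginal window of a weak site.

Now let $c$ be the context of any marginal window. Given its size, $G(c)$ is a uniformly random subset of $\mathcal W$, conditioned to contain the true next token if $c$ is true. We can therefore couple it with a set $G'(c)$, independent of that size, which contains each token independently with probability $\phi/2$. The coupling gives $G'(c)\subseteq G(c)$ whenever $|G'(c)|<|G(c)|$. There are polynomially many such contexts, so whp $G'(c)\subseteq G(c)$ for all the rich ones.

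Associate with each $\sigma\in\Sigma$ the following *tests*.

- **(T1)** For each chain of consecutive links in a slot: the regular windows that straddle exactly those links of the slot satisfy the first event in Lemma A.3.
- **(T2)** For each marginal window $(c,v)$: $v\in G'(c)$. If $c$ is not true, there is a separate test that $c$ is rich.
- **(T3)** For each link between pieces: an auxiliary coin, with success probability $N^{-\eta}$, succeeds.

Here $\eta\in(0,\theta)$ is a small constant. Tests are indexed by their chain, string or link, so different orderings may share a test. By the first fact and the coupling, distinct tests are independent.

If $\sigma$ passes its tests (T1) and (T2), the sum of $\log L$ over each slot is at least $w_rz-o(\log N)$. The sum over each weak site is at most $w_rz+o(\log N)$. Hence
$$\Lambda(x^\sigma)\ge\Lambda(x)\,N^{-o(M)}.\tag{15}$$

**Step 5: Some ordering passes all its tests.** Represent the tests by independent coins with success probability $N^{-\eta}$. Use $\lfloor wd_0/(\eta\log N)\rfloor+2$ coins for a test (T1) with $w$ windows, and one coin for every other test. By Lemma A.3, we can couple so that a test passes whenever all its coins succeed.

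Let $F_\sigma$ be the set of coins of $\sigma$, and let $X$ be the set of all coins. For large $N$ we have $|F_\sigma|\le N$ and $|X|\ge M$.

We check the spread condition for a nonempty set $Y$ contained in some $F_{\sigma_0}$. Let $h$ be the number of links occurring in the tests (T1) and (T3) that $Y$ meets.

The string of a test (T2) straddles a link between pieces. By Lemma A.2 it identifies a piece, an end of that piece, and the token adjacent to that end. Fix one such choice for each string. Let $h'$ be the number of ends constrained in this way by $Y$ that do not belong to the $h$ links.

At least half of these ends face in the same direction. Summing (14) over their possible neighbors and using (13), we obtain
$$\mathbb P(Y\subseteq F_\sigma)\le(C/M)^h\,(CN^{-\nu})^{h'/2}.\tag{16}$$

Next we bound $|Y|$. Suppose a slot of $\sigma_0$ contains $h_0<r$ of the $h$ links, and fix another link $J$ of that slot. Consider the windows that straddle some of these $h_0$ links and no other link of the slot. Such a window to the left of $J$ ends in the block following one of the $h_0$ links. Such a window to the right of $J$ begins in the block preceding one of them. There are thus at most $h_0b\le h_0w_r/r$ of them. If $h_0=r$, there are $w_r$.

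So the tests (T1) met by $Y$ involve at most $hw_r/r$ windows. Moreover, $Y$ meets at most $rh$ tests (T1), $4Kr(2h+h')$ tests (T2), and $h$ tests (T3). It follows that
$$\eta|Y|\le h\{\ell_rd_0/r+o(1)\}+C\eta(h+h').\tag{17}$$

Since $\theta>\ell_rd_0/r$ and $\nu>0$, inequalities (16) and (17) give, for small $\eta$ and large $N$,
$$\mathbb P(Y\subseteq F_\sigma)\le N^{-\eta(1+\eta)|Y|}.$$
Whp at least $N^{-\eta}|X|/2$ coins succeed, which exceeds $C_0N^{-\eta(1+\eta)}|X|\log N$. Given their number, the successful coins form a uniformly random subset of $X$. By the spread theorem, whp some $\sigma\in\Sigma$ passes all its tests.

**Step 6: The posterior is far from the truth.** We count orderings by a standard thinning argument. Let $Q$ be the number of orderings that pass (T1) and (T2). Given the outcomes of those tests, the probability that one of these orderings also passes (T3) is at most $QN^{-\eta rM}$. Step 5 therefore forces $Q\ge N^{\eta rM}/2$ whp. By (15), whp
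$$Z\ge\Lambda(x)\,N^{\eta M/2}.$$

By (3), whp every true window has $L\ge n^{-2}$. An ordering with $k$ false links then has $\Lambda(x^\sigma)\le\Lambda(x)(Vn^2)^{mk}$, and there are $N^{O(k)}$ such orderings. Those with $k\le2N^\kappa$ contribute at most $\Lambda(x)\exp\{O(N^\kappa\log^2N)\}$ to $Z$. Since $\theta>\kappa$, their posterior mass tends to zero in probability.

The number of links of one ordering that are absent from another is a metric on orderings. For any procedure, let $q$ be the conditional probability, given the data and its output, that $\mathrm{Err}\le N^\kappa$. The truth and an independent posterior draw are then within distance $2N^\kappa$ with probability at least $\mathbb Eq^2$. We have just shown that this probability tends to zero. Hence $\mathbb Eq\to0$. $\blacksquare$

### A.4 Proof of Corollary 4.1: One dominant token

Write $T_v=-\log U_{c,v}$, and fix $v$. With probability $1-1/V$, the token $v$ does not minimize $T$. On this event, for large $V$, the decoder selects $v$ exactly when $v$ is the dominant token and
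$$\frac{T_v}{1-\Delta}<\frac{V-1}{\Delta}\min_{v'\ne v}T_{v'}.$$
So $L(c,v)$ is then the indicator of this inequality. Its two sides are independent exponential variables with rates $1-\Delta$ and $\Delta$.

Thus $L_\infty$ is Bernoulli$(1-\Delta)$, which gives $E(\rho)=(1+\rho)c_\Delta$ and $D=\infty$. The left side of (2) equals $\ell_rE(1/r)$. When it is less than one, the ratio defining $\kappa_r$ increases in $\rho$, so $\kappa_r=1-c_\Delta\ell_r$. Now apply Theorem 4.2. $\blacksquare$

### A.5 Auxiliary proofs

**Proof of Lemma A.1.** Let $v=\mathcal S(P,\zeta)$. Then $I$ is the mutual information between $v$ and $\zeta$. Since $P$ is independent of $\zeta$, it is at most the conditional mutual information given $P$, which equals $H_N$.

For the lower bound, let $g(u)=\min\{V,1/(1-u)\}$, whose integral over $(0,1)$ is $1+\log V$. The variational formula for relative entropy gives
$$I\ge\mathbb E\log g(U_v)-\log(1+\log V).$$
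Given $P$ and $v$, the variable $U_v$ has distribution function $u^{1/P_v}$, so $1-U_v$ has mean at most $P_v$. Two applications of Jensen's inequality yield
$$\mathbb E\log g(U_v)\ge-\mathbb E\log(P_v+1/V)=H_N-\mathbb E\log\Big(1+\frac1{VP_v}\Big)\ge H_N-\log2.\qquad\blacksquare$$

**Proof of Lemma A.2.** Consider two occurrences of the string, possibly in different orderings. Each contains $O(1)$ block boundaries, so some $K$ consecutive positions cross a boundary in neither. These tokens have a unique location in $x$. Hence the boundaries of the two occurrences coincide.

Each segment of at least $K$ tokens between boundaries then identifies its block. Since a block appears only once in an ordering, (a) follows. A context as in (b) identifies both blocks of the false link, so it cannot occur in $x$. $\blacksquare$

**Proof of Lemma A.3.** Jensen's inequality under the law with density $L_\infty^s/\lambda$ gives $d_0\ge-\log\mathbb P(L_\infty>0)\ge0$ and $d_1\ge-\log\mathbb EL_\infty\ge0$.

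The functions $y^s(\log y)^i$, for $i=0,1,2$, are continuous on $[0,\infty)$ and are $o(y)$ at infinity. Since $\mathbb EL=1$, their expectations at $L$ converge to those at $L_\infty$. Under the tilted law with density $L^s/\mathbb EL^s$, the variable $\log L$ therefore has mean $z+o(1)$ and bounded variance.

By Chebyshev's inequality, for some $\epsilon_N\to0$, the event
$$\Big|\sum_{i\le w}\log L_i-wz\Big|\le\epsilon_N\log N$$
has tilted probability at least $1/2$. On this event, the original and size-biased product laws have densities $e^{-wd_0}N^{o(1)}$ and $e^{-wd_1}N^{o(1)}$ with respect to the tilted law. Both bounds follow. $\blacksquare$
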